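\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title[Boundary analyticity for the fractional Laplacian]{Linnik's series, Brjuno numbers and boundary analyticity for the fractional Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the boundary behavior of continuous weak solutions of
\[
(-\Delta)^s u=f(x,u)\ \text{ in } D,\qquad u=0\ \text{ in }\R^n\setminus D,\qquad 0<s<1,
\]
where $D$ is a bounded domain with real analytic boundary, $f$ is real analytic and $u$ may be vector valued. Let $d$ be the distance to $\partial D$. We prove that all solutions of all such systems are convergent power series in $x$ and $d^s$ near the boundary if and only if $s$ is a Brjuno number. For linear equations the exact condition is weaker: it is the convergence of the series which describes the singularity of Linnik's probability density of index $2s$. When this condition fails, no Dirichlet eigenfunction of any such domain has a convergent expansion in $x$ and $d^s$ at any boundary point. For rational $s$, solutions of linear equations are represented by finite sums or by convergent series with logarithms.
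\end{abstract}
\maketitle

\section{Introduction}

The probability density $p_\alpha(x)$ with characteristic function $(1+|t|^\alpha)^{-1}$, $0<\alpha<2$, was introduced by Linnik \cite{Li} in 1953. Four decades later, Kotz, Ostrovskii and Hayfavi \cite{KOH} found that its analytic structure depends on the arithmetic of $\alpha$. For irrational $\alpha$, its expansion at the origin is the sum of a power series in $x^2$ and of $|x|^{-1}L_\alpha(|x|^\alpha)$, where
\begin{equation}\label{linnik}
L_\alpha(z)=\sum_{m=1}^\infty\frac{(-1)^{m-1}z^m}{2\,\Gamma(\alpha m)\cos\frac{\pi\alpha m}{2}}.
\end{equation}
We call \eqref{linnik} \emph{Linnik's series}, and say that it \emph{converges} if none of its denominators vanishes and its radius of convergence is positive. It is entire when $\alpha$ is irrational and not a Liouville number, and it diverges for a dense set of irrational $\alpha$. These results were carried over to several variables by Ostrovskii \cite{Os}, to powers of the characteristic function by Erdogan and Ostrovskii \cite{EO}, and to the multivariate generalized Linnik densities by Lim and Teo \cite{LT}. Related small divisors occur in the Wiener--Hopf factors of stable processes \cite{GJ,Ku} and in the density of the supremum \cite{HK,Ku2}.

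Put $s=\alpha/2$. Since Linnik's density is the fundamental solution of $(-\Delta)^s+1$, the representations by entire functions in \cite{KOH,Os,LT} are analytic regularity theorems for one explicit solution of a fractional equation. In this paper we show that the same arithmetic governs the boundary regularity of all solutions of the Dirichlet problem
\begin{equation}\label{pb}
(-\Delta)^su=f(x,u)\ \text{ in }D,\qquad u=0\ \text{ in }\R^n\setminus D.
\end{equation}
Throughout, $n\ge1$, $D\subset\R^n$ is a bounded domain with real analytic boundary, and $d(x)$ is the distance to $\partial D$. A \emph{solution} is a continuous function $u\in H^s(\R^n;\R^N)$ which satisfies \eqref{pb} weakly, and $f$ is always real analytic near the graph of $u$ over $\overline D$.

For $s=1$, solutions are analytic up to the boundary by the theorem of Morrey \cite{Mo}. For $0<s<1$, Ros-Oton and Serra \cite{RS} proved that $u/d^s$ is H\"older continuous on $\overline D$. Grubb \cite{G15,G14} proved that it is smooth if $f$ does not depend on $u$, and showed in \cite{G19} that smoothness is in general lost already for linear Schr\"odinger equations. The reason is that further powers of $d^s$ appear. The natural counterpart of Morrey's theorem is therefore a representation
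\begin{equation}\label{san}
u(x)=d(x)^sF\bigl(x,d(x)^s\bigr)\qquad\text{for $x\in D$ near }x_0\in\partial D,
\end{equation}
with $F$ analytic near $(x_0,0)$. When \eqref{san} holds, we say that $u$ is \emph{$s$-analytic} at $x_0$.

Let $q_k$ be the denominators of the continued fraction convergents of an irrational number $s$. It is a \emph{Brjuno number} if
\begin{equation}\label{brj}
\sum_k\frac{\log q_{k+1}}{q_k}<\infty,
\end{equation}
which is the case for almost every $s$. Our main result (Theorems \ref{suff} and \ref{nec}) is that, in every dimension, all solutions of all systems \eqref{pb} are $s$-analytic at the boundary if and only if $s$ is a Brjuno number. The counterexamples live in the unit ball and have at most $1+\lceil7/\alpha\rceil$ equations. For a single nonlinear equation with irrational $s$, we construct a counterexample only when the terms of \eqref{brj} are unbounded; the exact condition in that case is left open.

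For linear equations the answer is complete for every $s$, and it is given by Linnik's series (Theorem \ref{lin}). If \eqref{linnik} converges, every solution has the form $d^sF(x,d^{2s})$. If it does not, no Dirichlet eigenfunction of any $D$ is $s$-analytic at any boundary point. We also obtain convergent representations for all rational $s$. For example, near a boundary point the eigenfunctions have the forms
\[
d^{1/2}F(x,d\log d)\quad(s=\tfrac12),\qquad\qquad d^{1/3}F_0(x)+d\,F_1(x)\quad(s=\tfrac13),
\]
with analytic $F$, $F_0$ and $F_1$.

The closest earlier results known to us concern the half-line and plane corners. The eigenfunctions of the half-line were found by Kwa\'snicki \cite{Kw}. Versions of our formulas \eqref{Phi}, \eqref{logPhi} and \eqref{rec} are known for Wiener--Hopf factors \cite{GJ,Ku}. Developments in $z$ and $z\log z$ for plane mixed boundary problems go back to Lewy \cite{Le}, and Liouville type conditions for the convergence of linear corner expansions appear in the work of Costabel, Dalla Riva, Dauge and Musolino \cite{CDDM}.

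Condition \eqref{brj} is the one which Brjuno \cite{Br} proved to be sufficient, and Yoccoz \cite{Yo} necessary, for linearizing all holomorphic germs with multiplier $\lambda=e^{2\pi is}$. It enters here in the following way. We attach to $u$ a function which is holomorphic in the normal variable on a slit disc. Its values on the two sides of the slit are related by a holomorphic map of a Banach space, under which $d^s$ is multiplied by $\lambda$, and linearizing this map gives \eqref{san}. We prove the converse by a direct construction which does not use Yoccoz's theorem.

\section{The fractional Dirichlet problem}

In this section $s\in(0,1)$ is arbitrary and $u$ is a solution of \eqref{pb}. The letter $C$ denotes constants which may change from line to line.

We use the following result of Grubb \cite[(2.6)--(2.9), Theorem 2.2]{G14}. If $1<p<\infty$ and $s-1+1/p<\theta<s+1/p$, then $(-\Delta)^s$, followed by restriction to $D$, is an isomorphism from $\{v\in H^\theta_p(\R^n):\operatorname{supp}v\subset\overline D\}$ onto $H^{\theta-\alpha}_p(D)$, and weak solutions with bounded right hand side belong to the former space. Let $X_p$ be the space of functions in $W^{s,p}(\R^n;\C^N)$ supported in $\overline D$, and let $1/p+1/p'=1$. By real interpolation, $u\in X_p$ and
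\begin{equation}\label{iso}
(-\Delta)^s:X_p\longrightarrow X_{p'}^*\quad\text{is an isomorphism.}
\end{equation}
Fix $p$ so large that $\beta=s+n/p<\min\{1,\alpha\}$. Then $X_p\subset C^{\alpha-\beta}(\R^n)$.

Let $g=(-\Delta)^su$ on $\R^n$. It equals $f(x,u)$ in $D$, while outside $\overline D$
\begin{equation}\label{gout}
g(x)=-c_{n,s}\int\frac{u(y)\,dy}{|x-y|^{n+\alpha}},\qquad |g(x)|\le C\min\{d(x)^{-\beta},d(x)^{-n-\alpha}\}.
\end{equation}
The distribution $g$ has no further part on $\partial D$. Indeed, $g\in W^{-s,p}$, and a test function cut off to the $\epsilon$-neighborhood of $\partial D$ has $W^{s,p'}$ norm $O(\epsilon^{1/p'-s})$, which tends to zero. Taking Fourier transforms, we obtain
\begin{equation}\label{riesz}
u=K_n*g+\text{a polynomial},\qquad K_n(x)=\frac{\Gamma(\frac{n-\alpha}2)}{2^\alpha\pi^{n/2}\Gamma(s)}|x|^{\alpha-n}.
\end{equation}
In particular $K_1(\sigma)=|\sigma|^{\alpha-1}/(2\Gamma(\alpha)\cos\pi s)$. For $\alpha=1$ this is replaced by $K_1(\sigma)=-\pi^{-1}\log|\sigma|$.

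After a rigid motion, $x_0=0$ and $D=\{x_n>\gamma(x')\}$ near $0$, where $\gamma$ is analytic, $\gamma(0)=0$ and $\nabla\gamma(0)=0$. Near $0$ we write all functions in the coordinates
\[
x'\in\R^{n-1},\qquad t=x_n-\gamma(x').
\]
Since $d/t$ extends to a positive analytic function, $d$ can be replaced by $t$ in \eqref{san}. If $n=1$ there is no variable $x'$, and the next two lemmas are trivial, with $A(\sigma)$ the identity.

We first prove analyticity in $x'$ by the parameter trick of Angenent \cite{An}. Let $O$ be a small ball about $0$, let $\chi\in C_c^\infty(O)$ equal $1$ near $0$, and put $\Theta_\mu(x',t)=(x'+\chi\mu,t)$. For small real $\mu$ this is a diffeomorphism of $\R^n$ which preserves $D$ and is the identity outside $O$. In Cartesian coordinates, $\Theta_\mu$ and its Jacobian $J_\mu$ are holomorphic in $\mu\in\C^{n-1}$, and
\begin{equation}\label{sq}
|\Theta_\mu x-\Theta_\mu y|^2=|x-y|^2\bigl(1+O(|\mu|)\bigr)
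\end{equation}
uniformly, where the left side is understood as a sum of squares.

\begin{lemma}\label{tan}
If $O$ is small enough, $\mu\mapsto u\circ\Theta_\mu$ extends to a holomorphic map from a neighborhood of $0\in\C^{n-1}$ into $X_p$. For $x\notin\partial D$, the function $g(\Theta_\mu x)$ extends holomorphically to the same neighborhood. Uniformly in $\mu$, it is bounded in $D$ and satisfies the bound in \eqref{gout} outside $\overline D$.
\end{lemma}

\begin{proof}
For real $\mu$, a change of variables shows that $v=u\circ\Theta_\mu$ satisfies
\begin{multline*}
\frac{c_{n,s}}2\iint\frac{(v(x)-v(y))\cdot(\phi(x)-\phi(y))}{|\Theta_\mu x-\Theta_\mu y|^{n+\alpha}}J_\mu(x)J_\mu(y)\,dx\,dy\\
=\int_{D\cap O}f(\Theta_\mu x,v)\cdot\phi\,J_\mu\,dx+\int_{D\setminus O}g\cdot\phi\,dx,\qquad\phi\in X_{p'}.
\end{multline*}
By \eqref{sq}, H\"older's inequality and $X_p\subset L^\infty$, the difference of the two sides is a holomorphic function of $(\mu,v)$ near $(0,u)$, with values in $X_{p'}^*$. Its derivative in $v$ at $(0,u)$ is $(-\Delta)^s-1_Of_u(x,u)$. The second term has norm at most $C|O|^{1/p}$ from $X_p$ to $L^p$, so by \eqref{iso} the derivative is invertible if $O$ is small. The implicit function theorem gives a locally unique solution $v_\mu$, holomorphic in $\mu$. Since $u\circ\Theta_\mu$ is continuous in $X_p$ as a function of real $\mu$, it coincides with $v_\mu$.

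Outside $O$ we have $g\circ\Theta_\mu=g$. In $O\cap D$ the extension of $g\circ\Theta_\mu$ is $f(\Theta_\mu x,v_\mu(x))$. In $O\setminus\overline D$ it is
\[
-c_{n,s}\int v_\mu(y)J_\mu(y)|\Theta_\mu x-\Theta_\mu y|^{-n-\alpha}dy.
\]
There $|v_\mu(y)|\le C|x-y|^{\alpha-\beta}$, and $v_\mu(y)=0$ for $|x-y|<d(x)$. This gives the bound.
\end{proof}

Let $\B_\delta$ be the ball of radius $\delta$ in $\C^{n-1}$. Evaluating at the points $(0,t)$, we can fix $\delta>0$ such that, for $0<|t|\le\delta$, the functions $u(t)=u(\cdot,t)$ and $g(t)=g(\cdot,t)$ are holomorphic in $\B_\delta$ and $|g|\le C|t|^{-\beta}$. For $0\le t\le\delta$, both $u$ and $g=f(x',t,u)$ are H\"older continuous in $t$, uniformly in $x'$. We also assume that $\gamma$ is holomorphic with $|\nabla\gamma|\le1/4$ in $\B_\delta$, and that $\chi=1$ for $|x'|,|t|\le\delta$.

Next we integrate the kernel $K_n$ in the tangential variables. For a holomorphic function $G$, let $G^*(x',\rho)$ be the maximum of $|G|$ on the closed complex ball of radius $\rho$ about $x'$.

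\begin{lemma}\label{layer}
Let $G$ be bounded and holomorphic in $\B_\delta$. For $x'\in\B_{\delta/4}$ and real $\sigma$ with $0<|\sigma|<\delta/16$,
\begin{multline}\label{dec}
\int_{|\eta|<\delta/4}K_n\bigl(\eta,\sigma+\gamma(x')-\gamma(x'+\eta)\bigr)G(x'+\eta)\,d\eta\\
=K_1(\sigma)A(\sigma)G(x')+\tilde A(\sigma)G(x'),
\end{multline}
where $A(\sigma)$ and $\tilde A(\sigma)$ are linear operators with the following properties.

\noindent I. $\tilde A(\sigma)G(x')$ is holomorphic and bounded by $C\sup|G|$ for $x'\in\B_{\delta/4}$ and complex $|\sigma|<\delta/16$.

\noindent II. For $G$ holomorphic in any open subset of $\B_\delta$, $A(\sigma)G(x')$ is defined and holomorphic in $(x',\sigma)$ as long as this subset contains the closed ball of radius $8|\sigma|$ about $x'$, and
\begin{equation}\label{speed}
|A(\sigma)G(x')|\le C\,G^*(x',8|\sigma|).
\end{equation}

\noindent III. $A(0)$ is multiplication by a holomorphic function $A_0(x')$ with $A_0(0)=1$.
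\end{lemma}

\begin{proof}
Put $E(\eta)=\gamma(x')-\gamma(x'+\eta)$, so that $|E(\eta)|\le|\eta|/4$, also for complex $\eta$. We omit the constant factor in $K_n$. The region $|\eta|<4|\sigma|$ contributes $|\sigma|^{\alpha-1}I(\sigma)$, where
\[
I(\sigma)=\int_{|v|<4}\Bigl(|v|^2+\bigl(1+E(\sigma v)/\sigma\bigr)^2\Bigr)^{\frac{\alpha-n}2}G(x'+\sigma v)\,dv.
\]
For complex $\sigma$ the expression in large parentheses has real part at least $(1+|v|^2)/2$. Hence $I$ is holomorphic and satisfies \eqref{speed}. The remaining region contributes $\int_{4|\sigma|}^{\delta/4}\rho^{\alpha-2}\Psi(\rho,\sigma/\rho)\,d\rho$, where
\[
\Psi(\rho,w)=\int_{S^{n-2}}\Bigl(1+\bigl(w+E(\rho\theta)/\rho\bigr)^2\Bigr)^{\frac{\alpha-n}2}G(x'+\rho\theta)\,d\theta=\sum_{i,j\ge0}\Psi_{ij}\rho^iw^j.
\]
This function is holomorphic in $\rho$ and in $|w|\le1/2$, so that
\begin{equation}\label{psi}
|\Psi_{ij}|\le C\,2^j\rho^{-i}G^*(x',\rho).
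\end{equation}
The substitution $\theta\mapsto-\theta$ gives $\Psi(-\rho,-w)=\Psi(\rho,w)$. Thus only even $i-j$ occur, and for these $\sigma^j|\sigma|^{i-j}=\sigma^i$. Put $e_{ij}=\alpha-1+i-j$. If $\alpha\ne1$, these numbers are bounded away from zero, and termwise integration turns the left side of \eqref{dec} into
\[
|\sigma|^{\alpha-1}\Bigl\{I(\sigma)-\sum_{i,j}\Psi_{ij}\frac{4^{e_{ij}}}{e_{ij}}\sigma^i\Bigr\}+\sum_{i,j}\Psi_{ij}\frac{(\delta/4)^{e_{ij}}}{e_{ij}}\sigma^j.
\]
Apply \eqref{psi} with $\rho=8|\sigma|$ in the first sum and with $\rho=\delta/2$ in the second. The terms are at most $C2^{-i-j}G^*(x',\rho)$, which proves I and II. If $\alpha=1$, the terms with $i=j$ are replaced by $\Psi_{ii}\sigma^i(\log\frac\delta{16}-\log|\sigma|)$ and all other terms are holomorphic. Then $A(\sigma)G$ is a constant multiple of $\sum\Psi_{ii}\sigma^i$, and the same estimates apply.

These formulas show that $A(0)G(x')$ is $G(x')$ times a factor depending only on $\nabla\gamma(x')$. To find $A_0(0)$ we may take $\gamma=0$ and $G=1$, in which case $A(\sigma)G$ is constant. The beta integral gives $\int_{\R^{n-1}}\partial_\sigma K_n(\eta,\sigma)\,d\eta=K_1'(\sigma)$, and the part $|\eta|>\delta/4$ of this integral is holomorphic at $\sigma=0$. Differentiating \eqref{dec}, we see that $(A_0(0)-1)K_1'$ is holomorphic at $0$. Hence $A_0(0)=1$.
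\end{proof}

For $t>0$ define the fractional integral
\begin{equation}\label{R}
Rg(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-\tau)^{\alpha-1}A(t-\tau)g(\tau)\,d\tau.
\end{equation}
It involves only the values $g=f(x',\tau,u)$ with $\tau>0$. The following proposition replaces \eqref{pb} by a jump relation, in the spirit of Carleman's treatment of Abel's equation with fixed limits \cite{Ca}.

\begin{proposition}\label{jump}
There are $\rho_0\in(0,\delta)$ and a bounded, uniformly continuous function $W(x',z)$ on $\B_{\rho_0}\times\{|z|<\rho_0,\ 0\le\arg z\le2\pi\}$, holomorphic in the interior, such that for $0<t<\rho_0$
\begin{equation}\label{W}
t^sW(t)=u(t)-e^{-i\pi s}Rg(t),\qquad t^sW(te^{2\pi i})=u(t)-e^{i\pi s}Rg(t).
\end{equation}
\end{proposition}

\begin{proof}
Let $a=\delta/32$. Evaluate \eqref{riesz} at $(x',t)=\Theta_\mu(0,t)$, where $\mu=x'$, and substitute $\Theta_\mu y$ for the variable of integration. By Lemma \ref{tan}, the integral over the complement of the cylinder $\{y=(\eta,\tau):|\eta|<\delta/4,\ |\tau|<a\}$ is holomorphic in $(x',t)$ near $0$. Inside the cylinder we use Lemma \ref{layer}. This gives
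\[
u(t)=h(t)+\int_{-a}^aK_1(t-\tau)A(t-\tau)g(\tau)\,d\tau,
\]
with $h$ holomorphic in $(x',t)$ near $0$. The identity holds for small real $t$ and, by continuation, for small complex $x'$.

For $\tau\neq0$, continue $K_1(\cdot-\tau)$ from a neighborhood of $0$ into both half-planes:
\[
k_\tau(z)=\frac{|\tau|^{\alpha-1}(1-z/\tau)^{\alpha-1}}{2\Gamma(\alpha)\cos\pi s},\qquad\text{or}\quad k_\tau(z)=-\frac{\log|\tau|+\log(1-z/\tau)}{\pi}\ \text{ if }\alpha=1.
\]
Then $k_\tau(t\pm i0)=K_1(t-\tau)$ unless $\tau$ lies between $0$ and $t$. In that case both formulas give
\begin{equation}\label{kj}
k_\tau(t\pm i0)=K_1(t-\tau)-e^{\mp i\pi s\operatorname{sgn}t}\,\frac{|t-\tau|^{\alpha-1}}{\Gamma(\alpha)}.
\end{equation}
For small nonreal $z$ put
\[
H(z)=h(z)+\int_{-a}^ak_\tau(z)A(z-\tau)g(\tau)\,d\tau,\qquad W(z)=z^{-s}H(z),
\]
with the principal branch of $z^{-s}$. If $\beta<\alpha'<\min\{1,\alpha\}$, the integrand is at most $C|\operatorname{Re}z-\tau|^{\alpha'-1}|\tau|^{-\beta}$, and so it is uniformly integrable. Hence $H$ is bounded, and it is continuous up to the real axis from either side. For $t<0$ we have $u(t)=0$, so \eqref{kj} shows that $W(t+i0)=W(t-i0)$. Thus $W$ is holomorphic for $0<\arg z<2\pi$. For $t>0$, \eqref{kj} gives \eqref{W}.

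The jump of $W$ across the positive axis is
\[
2i\sin(\pi s)\,t^{-s}Rg(t)=\frac{2i\sin\pi s}{\Gamma(\alpha)}\,t^s\int_0^1(1-\theta)^{\alpha-1}A((1-\theta)t)\,g(\theta t)\,d\theta.
\]
Extended by zero to $t\le0$, it is H\"older continuous, uniformly in small $x'$. By the Plemelj--Privalov theorem, its Cauchy integral over a small interval about $0$ has the same jump and is uniformly H\"older continuous on two smaller closed half-discs. The difference between $W$ and this integral is holomorphic in a punctured disc and is $O(|z|^{-s})$, so it is holomorphic at $0$. Shrinking the domain completes the proof.
\end{proof}

\section{Boundary expansions of $u(x)$}

We draw two conclusions from Proposition \ref{jump}. The first is a recurrence for the terms of a convergent expansion. The second is a criterion for such an expansion to exist. Recall that $\lambda=e^{2\pi is}$.

\subsection{The recurrence}
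If $v$ is a convergent power series in $x'$, $t$ and $t^s$, and $k\in\Z$, let $v^{[k]}$ be the sum of the terms in which the exponent of $t$ lies in $ks+\Z$. The exponents form a discrete set, so $v^{[k]}$ is determined by the function $v$. If $s=a/b$ in lowest terms, $v^{[k]}$ depends only on $k$ modulo $b$.

For $G(x',t)$ holomorphic near $0$ and $\nu\ge0$,
\[
R(t^\nu G)=\frac{t^{\nu+\alpha}}{\Gamma(\alpha)}\int_0^1(1-\theta)^{\alpha-1}\theta^\nu A((1-\theta)t)\,G(\theta t)\,d\theta.
\]
By \eqref{speed}, the integral is holomorphic and bounded by $C\sup|G|$ in a smaller neighborhood independent of $\nu$. So $R$ preserves convergent series and $(Rv)^{[k+2]}=Rv^{[k]}$. Moreover,
\begin{equation}\label{lead}
R\bigl(t^\nu w(x')+\cdots\bigr)=\frac{\Gamma(1+\nu)}{\Gamma(1+\nu+\alpha)}\,t^{\nu+\alpha}A_0(x')w(x')+\cdots,
\end{equation}
where the dots stand for higher powers of $t$. In particular, $R$ is injective on such series.

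\begin{proposition}\label{coef}
If $u$ is $s$-analytic at $0$ and $g=f(x,u)$, then
\begin{equation}\label{rel}
\sin(\pi(k+1)s)\;u^{[k+2]}=\sin(\pi ks)\;Rg^{[k]},\qquad k\in\Z.
\end{equation}
\end{proposition}

\begin{proof}
By the first formula in \eqref{W}, $W$ is given on the ray $\arg z=0$ by a convergent series in $x'$, $z$ and $z^s$. By boundary uniqueness, the same series represents $W$ for $0\le\arg z\le2\pi$. A full turn multiplies $z^{j+ks}$ by $\lambda^k$, so the second formula in \eqref{W} gives
\[
\lambda^{k+1}\bigl(u^{[k+2]}-e^{-i\pi s}Rg^{[k]}\bigr)=u^{[k+2]}-e^{i\pi s}Rg^{[k]}.
\]
This is \eqref{rel}.
\end{proof}

\subsection{The criterion}
Let $\cX$ be the Banach space of bounded continuous $\C^N$-valued functions on
\[
\{(x',t)\in\C^{n-1}\times[0,1]:\ |x'|+\rho_0t/2<\rho_0\}
\]
which are holomorphic in $x'$, with the supremum norm. We take $\rho_0$ so small that $f$ is bounded and holomorphic for $|x'|,|t|,|u|<\rho_0$. For $|\zeta|<\rho_0/16$ and $\|v\|<\rho_0$, put
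\[
\cN_\zeta(v)(t)=\frac{t^{-s}}{\Gamma(\alpha)}\int_0^t(t-\tau)^{\alpha-1}A(\zeta(t-\tau))\,f\bigl(\cdot,\zeta\tau,\tau^sv(\cdot,\tau)\bigr)\,d\tau.
\]
The ball of radius $8|\zeta|(t-\tau)$ about a point in the section of the domain at height $t$ lies in the section at height $\tau$. Hence, by \eqref{speed}, $(\zeta,v)\mapsto\cN_\zeta(v)$ is a bounded holomorphic map into $\cX$.

For small $\zeta\ne0$ with $0\le\arg\zeta\le2\pi$, define
\[
W_\zeta(x',t)=W(x',\zeta t),\qquad\cW^\pm_\zeta(U)=U-e^{\mp i\pi s}\zeta^s\cN_\zeta(\zeta^sU).
\]
The map $\zeta\mapsto W_\zeta\in\cX$ is bounded, continuous, and holomorphic in the open sector. For $\zeta>0$ let $U_\zeta(x',t)=(\zeta t)^{-s}u(x',\zeta t)$. By \eqref{W}, this is a fixed linear combination of $W_\zeta$ and $W_{\zeta e^{2\pi i}}$, so it is bounded in $\cX$. After rescaling, \eqref{W} reads
\begin{equation}\label{mon}
W_\zeta=\cW^+_\zeta(U_\zeta),\qquad W_{\zeta e^{2\pi i}}=\cW^-_\zeta(U_\zeta),\qquad\zeta>0.
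\end{equation}
Fix $M>0$ with $\|W_\zeta\|,\|U_\zeta\|\le M$.

\begin{proposition}\label{crit}
Let $\cU(\zeta,Z)\in\cX$ be defined and continuous for $\|Z\|<4M$ and small $\zeta\ne0$ with $0\le\arg\zeta\le2\pi$. Suppose that it is holomorphic in $Z$, and in $\zeta$ in the open sector, that $\cU(\zeta,Z)\to Z$ uniformly as $\zeta\to0$, and that
\begin{equation}\label{conj}
\cW^+_{\zeta e^{2\pi i}}\bigl(\cU(\zeta e^{2\pi i},Z)\bigr)=\cW^-_\zeta\bigl(\cU(\zeta,Z)\bigr),\qquad\zeta>0.
\end{equation}
Then there is a function $Z(\zeta)$, holomorphic in a full neighborhood of $0$, such that $\|Z(\zeta)\|\le2M$ and
\begin{equation}\label{repr}
u(x',\zeta)=\zeta^s\,\cU(\zeta,Z(\zeta))(x',1)\qquad\text{for small }\zeta>0.
\end{equation}
\end{proposition}

\begin{proof}
As $\zeta\to0$, the maps $\cW^+_\zeta$ and $\cW_\zeta^+\circ\cU(\zeta,\cdot)$ tend to the identity uniformly on the ball of radius $4M$. By Cauchy's estimate, their derivatives do so on the ball of radius $3M$. For small $\zeta$, therefore, $\cW^+_\zeta$ is injective on the latter ball, and by the contraction principle the equation
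\[
\cW^+_\zeta(\cU(\zeta,Z))=W_\zeta
\]
has a unique solution $Z(\zeta)$ of norm at most $2M$. It is continuous in the closed sector and holomorphic in the open one. For $\zeta>0$, injectivity and \eqref{mon} give $\cU(\zeta,Z(\zeta))=U_\zeta$, which implies \eqref{repr}. Now \eqref{conj} and \eqref{mon} show that $Z(\zeta)$ also solves the equation at $\zeta e^{2\pi i}$. Hence $Z(\zeta e^{2\pi i})=Z(\zeta)$. By Morera's theorem $Z$ is holomorphic in a punctured disc, and since it is bounded, it is holomorphic at $0$.
\end{proof}

\section{Representation of $u(x)$ in terms of analytic functions}

We now determine when \eqref{conj} has a convergent solution. The coefficient of $\xi^k$ in a power series $v(\xi)$ is denoted by $[v]_k$.

\subsection{Linear equations}
A \emph{Dirichlet eigenfunction} is a nonzero solution of \eqref{pb} with $N=1$ and $f=Eu$, where $E>0$ is a constant.

\begin{theorem}\label{lin}
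Let $f(x,u)=V(x)u+f_0(x)$, with $V$ and $f_0$ analytic near $\overline D$, let $u$ be a solution of \eqref{pb}, and let $x_0\in\partial D$. The following hold in $D$ near $x_0$, with $F$ analytic near $(x_0,0)$ and $F_k$ analytic near $x_0$.

\noindent I. If Linnik's series $L_\alpha$ converges, then $u=d^sF(x,d^\alpha)$.

\noindent II. If $L_\alpha$ does not converge and $u$ is a Dirichlet eigenfunction, then $u$ is not $s$-analytic at $x_0$.

\noindent III. If $s=a/b$ in lowest terms, then
\[
u=\sum_{k=0}^{(b-1)/2}d^{(2k+1)s}F_k(x)\quad(b\text{ odd}),\qquad u=d^sF(x,d^\alpha,d^a\log d)\quad(b\text{ even}).
\]
\end{theorem}

\begin{proof}
Here $\cN_\zeta(v)=T_\zeta v+\cN_\zeta(0)$ with $T_\zeta$ linear. By \eqref{speed} and induction,
\begin{equation}\label{volt}
|T_\zeta^kv(x',t)|\le\frac{C^k\,\Gamma(1+s)}{\Gamma(1+s+\alpha k)}\,t^{\alpha k}\|v\|.
\end{equation}
We try $\cU(\zeta,Z)=\Phi(\zeta^\alpha T_\zeta)Z$, where $\Phi(w)=\sum\Phi_kw^k$ and $\Phi_0=1$. The terms with $\cN_\zeta(0)$ cancel in \eqref{conj}, since $e^{-i\pi s}\lambda=e^{i\pi s}$. Thus \eqref{conj} follows from
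\begin{equation}\label{Phi}
(1-e^{3i\pi s}w)\,\Phi(\lambda^2w)=(1-e^{i\pi s}w)\,\Phi(w).
\end{equation}
For $\log\Phi=\sum c_mw^m$, this means $m(\lambda^{2m}-1)c_m=2i\lambda^m\sin\pi ms$. As $\lambda^{2m}-1=4i\lambda^m\sin\pi ms\cos\pi ms$, a formal solution is
\begin{equation}\label{logPhi}
\Phi(w)=\exp\sum_{m=1}^\infty\frac{w^m}{2m\cos\pi ms},
\end{equation}
provided that no cosine vanishes. In terms of the coefficients, \eqref{Phi} is
\begin{equation}\label{rec}
\sin(2\pi ks)\,\Phi_k=\sin(\pi(2k-1)s)\,\Phi_{k-1}.
\end{equation}

Since $k_1!\cdots k_j!\le(k_1+\dots+k_j)!$, the class of series without constant term whose coefficients are at most $C^k(k!)^\alpha$, for some $C$, is preserved by $v\mapsto e^v-1$ and $v\mapsto\log(1+v)$. Comparing \eqref{linnik} and \eqref{logPhi} by Stirling's formula, we find that, when no cosine vanishes,
\begin{equation}\label{equiv}
L_\alpha\text{ converges}\iff|\Phi_k|\le C^k(k!)^\alpha\ \text{ for some $C$ and all }k.
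\end{equation}
In this case \eqref{volt} shows that $\Phi(wT_\zeta)$ is bounded and holomorphic in $(\zeta,w)$ near $0$. Proposition \ref{crit} now gives I.

Let $s=a/b$. If $b$ is odd, \eqref{rec} determines $\Phi_k$ for $k\le(b-1)/2$, and its right side vanishes at $k=(b+1)/2$. So \eqref{Phi} has a polynomial solution of degree at most $(b-1)/2$, and Proposition \ref{crit} gives the first formula in III. If $b$ is even, $\cos\pi ms$ vanishes exactly when $m$ is an odd multiple of $b/2$, and the other cosines are bounded away from zero. For these exceptional $m$, replace the term in \eqref{logPhi} by
\[
-\frac{\sin\pi ms}{\pi m}\,w^m\log\zeta,\qquad w=\zeta^\alpha T_\zeta.
\]
Here $\lambda^m=-1$, so a full turn of $\zeta$ increases this term by $2i\lambda^m\sin(\pi ms)w^m/m$, as required for \eqref{conj}. Also $\alpha m$ is an odd multiple of $a$. The resulting operator is holomorphic in $(\zeta,\zeta^\alpha,\zeta^a\log\zeta)$ near $0$, where it equals the identity. Proposition \ref{crit} gives the second formula in III with $t$ in place of $d$, and hence with $d$, because $d$ and $\log(t/d)$ are analytic in $x$.

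To prove II, let $u$ be an eigenfunction which is $s$-analytic at $0$. It does not vanish identically near $0$, because a function in $H^s(\R^n)$ which vanishes together with its fractional Laplacian on a nonempty open set is zero \cite[Theorem 1.2]{GSU}. We use \eqref{rel} with $g=Eu$. If $s$ is rational with odd denominator, $L_\alpha$ converges and there is nothing to prove. Otherwise $\sin\pi ks\ne0$ for all odd $k$, and \eqref{rel} with $k=0,2,4,\dots$ gives $u^{[2]}=u^{[4]}=\dots=0$.

Suppose that $s$ is rational with even denominator. Then \eqref{rel} with $k=-1,-3,\dots$ and the injectivity of $R$ give $u^{[-1]}=u^{[-3]}=\dots=0$. By periodicity all $u^{[k]}$ vanish, which is impossible.

Thus $s$ is irrational, and \eqref{rel} and \eqref{rec} give $u^{[2k+1]}=\Phi_k(ER)^ku^{[1]}$. In particular $u^{[1]}\ne0$. Let $t^{s+j}w(x')$ be its leading term. By \eqref{lead}, the coefficient of $t^j(t^s)^{2k+1}$ in $u$ is
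\[
\Phi_k\,\bigl(EA_0(x')\bigr)^k\,w(x')\,\frac{\Gamma(1+s+j)}{\Gamma(1+s+j+\alpha k)}.
\]
It is $O(C^k)$ for small $x'$. Choosing $x'$ with $A_0(x')w(x')\ne0$, we conclude from \eqref{equiv} that $L_\alpha$ converges.
\end{proof}

In particular, part II applies to the dense set of irrational $\alpha$ for which \eqref{linnik} was shown to diverge in \cite{KOH,LT}.

\subsection{Nonlinear equations}
For nonlinear $f$ the factorial gain \eqref{volt} is lost, and small divisors of different scales accumulate. We use Siegel's majorant method together with Davie's lemma \cite{Da}, as Carletti and Marmi do in \cite{CM}. By \cite[Lemma B.4]{CM}, for a Brjuno number $s$ there is a nonnegative function $\Lambda$ on the nonnegative integers such that
\begin{equation}\label{davie}
\Lambda(k)\le Ck,\qquad\Lambda(j)+\Lambda(k)\le\Lambda(j+k),\qquad|\lambda^k-1|^{-1}\le e^{\Lambda(k)-\Lambda(k-1)}\quad(k\ge1).
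\end{equation}
It is nondecreasing and $\Lambda(0)=0$.

\begin{theorem}\label{suff}
If $s$ is a Brjuno number, every solution of \eqref{pb} is $s$-analytic at every point of $\partial D$.
\end{theorem}

\begin{proof}
We look for $\cU=\sum_{k\ge0}\cU_k(\zeta,Z)\xi^k$, where $\xi=\zeta^s$, $\cU_0=Z$, and the $\cU_k$ are holomorphic for $|\zeta|<\rho_0/16$ and $\|Z\|<4M$. A full turn replaces $\xi$ by $\lambda\xi$. Hence \eqref{conj} holds formally if
\[
\cU_k=\frac{e^{-i\pi s}\lambda^k-e^{i\pi s}}{\lambda^k-1}\,\bigl[\cN_\zeta(\xi\,\cU)\bigr]_{k-1},\qquad k\ge1,
\]
and this defines the $\cU_k$ recursively. Expanding $f$ in powers of $u$, we see that the term of degree $j$ in $\cN_\zeta$ comes from a $j$-linear map of norm at most $C^{j+1}$, uniformly in $\zeta$. Let $\sigma(\xi)=\sum\sigma_k\xi^k$ be the solution, holomorphic at $0$, of
\[
\sigma=4M+\frac{2C\xi}{1-C\xi\sigma}.
\]
We claim that $\|\cU_k\|\le e^{\Lambda(k)}\sigma_k$. This holds for $k=0$. By induction and \eqref{davie},
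\[
\|\cU_k\|\le2e^{\Lambda(k)-\Lambda(k-1)}\sum_{j\ge0}C^{j+1}\sum_{k_1+\dots+k_j=k-1-j}\ \prod_{i=1}^je^{\Lambda(k_i)}\sigma_{k_i}\le e^{\Lambda(k)}\sigma_k.
\]
Therefore the series converges uniformly for small $\xi$, and $\cU=Z+O(\xi)$ is holomorphic in $(\zeta,\xi,Z)$. By Proposition \ref{crit}, $t^{-s}u$ is a holomorphic function of $(x',t,t^s)$.
\end{proof}

It remains to show that \eqref{brj} cannot be weakened. The small divisors have varying signs, so that we must rule out cancellation. The following lemma does this by adding one monomial to the nonlinearity at each scale.

\begin{lemma}\label{div}
Let $\Omega_l$, $l\ge1$, be real numbers with $\Omega_{l_0}\ne0$. Suppose that there are positive integers $m_k$ with $m_{k+1}>m_k^2$ such that
\[
|\Omega_l|\le Cm_kl^{-7}\ \text{ for }l<m_k,\qquad|\Omega_{m_k}|\ge1,\qquad\sum_k\frac{\log|\Omega_{m_k}|}{m_k}=\infty.
\]
Then there is a real power series $Q(\xi,y)$, divisible by $\xi^{l_0}$ and with absolutely summable coefficients, for which the formal solution $y=\sum_{l\ge1}y_l\xi^l$ of
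\begin{equation}\label{formal}
y_l=\Omega_l\,[Q(\xi,y)]_l
\end{equation}
has radius of convergence zero.
\end{lemma}

\begin{proof}
Start with $Q=\tau_0\xi^{l_0}$, where $\tau_0\Omega_{l_0}=2^{l_0}$. Discard finitely many $m_k$, so that $m_1>l_0^2$ and $m_1$ is large enough for the estimates below, and put $m_0=l_0$. At step $k\ge1$, write
\[
m=m_k,\qquad J=\lceil\sqrt m\,\rceil>m_{k-1},\qquad m'=m-J.
\]
We shall add to $Q$ a monomial $\tau\xi^{J+j}y^i$ with $0\le i\le m'$, $0\le j\le J$ and $|\tau|\le1/m$. This does not change $y_l$ for $l\le m_{k-1}$, and the sum of the moduli of the coefficients of $Q$ stays below $|\tau_0|+1$. Put $\kappa_k=m_k^{-1}\log|y_{m_k}|$, computed after step $k$. It suffices to make $\kappa_k$ unbounded above.

Let $Q$ and $y$ be as they are before step $k$, and let $h=\sum_{l<m}y_l\xi^l$. Choose $r>0$ and $\xi_0$ with $|\xi_0|=r$ such that
\[
\max_{|\xi|\le r}|h(\xi)|=|h(\xi_0)|=1.
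\]
Cauchy's inequality gives $r\le1/2$ and $\log(1/r)\ge\kappa_{k-1}$. On this disc, $|Q(\xi,h)|\le C$ and $|Q_y(\xi,h)|\le Cm$, with $C$ independent of $k$. Write $Q_y(\xi,h)=\sum_{l\ge1}a_l\xi^l$. By \eqref{formal},
\begin{equation}\label{bds}
|y_l|r^l\le\min\{1,Cml^{-7}\}\quad(l<m),\qquad|a_l|r^l\le Cm.
\end{equation}

First we compute the effect of the new monomial on $y_m$. Let $\dot y$ be the derivative in $\tau$ at $\tau=0$, and let $\phi=\xi^{J+j}h^i$. Then $\dot y_l=0$ for $l<J$, while for $J\le l\le m$
\[
\dot y_l=\Omega_le_l,\qquad e_l=[\phi]_l+\sum_{J\le l'<l}a_{l-l'}\Omega_{l'}e_{l'}.
\]
Define $B=\sum_{l=0}^{m'}b_l\xi^l$ by $b_0=1$ and $b_l=\Omega_{m-l}\sum_{l'<l}a_{l-l'}b_{l'}$. Multiply the equation for $e_l$ by $b_{m-l}$ and sum over $J\le l\le m$. All $e_l$ with $l<m$ cancel, so that $e_m=[B\phi]_m$ and
\begin{equation}\label{ydot}
\dot y_m=\Omega_m\,[Bh^i]_{m'-j}.
\end{equation}
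Since $\sum_{J\le l<m}|\Omega_l|\le CmJ^{-6}\le Cm^{-2}$, \eqref{bds} gives $\sum_{l\ge1}|b_l|r^l\le Cm^{-1}\sum_{l\ge0}|b_l|r^l$. As $m$ is large, $|B-1|\le1/2$ for $|\xi|\le r$.

Next we choose $i$ and $j$. Put
\[
c_{i,l}=[Bh^i]_l\,\xi_0^l,\qquad S_i=\sum_{l\le m'}c_{i,l},\qquad T_j=\sum_{j<l<m}y_l\xi_0^l.
\]
Then $|c_{i,l}|\le3/2$ and $|S_0|=|B(\xi_0)|\ge1/2$, whereas $S_{m'+1}=0$ because $h(0)=0$. Multiplying $Bh^i$ by $h$, we find
\[
h(\xi_0)S_i-S_{i+1}=\sum_{j=0}^{m'}c_{i,m'-j}\,T_j.
\]
Since $|h(\xi_0)|=1$, summation over $i$ yields
\[
\frac12\le\sum_{i=0}^{m'}\sum_{j=0}^{m'}|c_{i,m'-j}|\,|T_j|.
\]
By \eqref{bds}, $|T_j|\le\min\{m,Cmj^{-6}\}$. The terms with $j>J$ therefore contribute at most $Cm^2J^{-5}\le1/4$. At most $m^2$ terms remain, so there are $i\le m'$ and $j\le J$ with $|c_{i,m'-j}|\ge1/(4m^3)$. For this choice, \eqref{ydot} gives
\[
|\dot y_m|\ge\frac{|\Omega_m|\,r^{-(m-2J)}}{4m^3}.
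\]

Finally, $y_m$ is a polynomial in $\tau$ of degree at most $m$. By Bernstein's inequality, $|\dot y_m|\le m^2\max|y_m(\tau)|$, where the maximum is over $[-1/m,1/m]$. Choose $\tau$ where it is attained. Then
\[
\kappa_k\ge\Bigl(1-\frac{2\lceil\sqrt{m_k}\,\rceil}{m_k}\Bigr)\kappa_{k-1}+\frac{\log|\Omega_{m_k}|}{m_k}-\frac{\log(4m_k^5)}{m_k}.
\]
If $\kappa_k$ were bounded above, this would give $\kappa_k-\kappa_{k-1}\ge m_k^{-1}\log|\Omega_{m_k}|-Cm_k^{-1/2}$. Summing over $k$, we would get $\kappa_k\to\infty$, a contradiction.
\end{proof}

\begin{theorem}\label{nec}
Let $D$ be the unit ball of $\R^n$, $n\ge1$.

\noindent I. If $s$ is not a Brjuno number (in particular, if $s$ is rational), there is a system \eqref{pb} with $N\le1+\lceil7/\alpha\rceil$ which has a solution that is not $s$-analytic at any point of $\partial D$.

\noindent II. If $s$ is irrational and $\sup_kq_k^{-1}\log q_{k+1}=\infty$, one can take $N=1$.
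\end{theorem}

Part II shows that even for a single equation the nonlinear condition is strictly stronger than the linear one. Indeed, if $\log q_{k+1}\asymp q_k\sqrt{\log q_k}$, then II applies, while $|\cos\pi ms|\ge\operatorname{dist}(2ms,\Z)\ge\exp(-Cm\sqrt{\log m})$ for $m\ge2$, so that $L_\alpha$ is entire.

\begin{proof}
Let $\psi=(1-|x|^2)_+/2$. By Getoor's formula \cite{Ge}, $(-\Delta)^s\psi^s$ is constant in $D$. For a continuous radial function $v$ on $\overline D$, let $\cG v$ be the solution of the Dirichlet problem with right hand side $v$. It is radial, and by \cite{RS} the quotient $\cG v/d^s$ is continuous on $\overline D$ and bounded by $C\|v\|_\infty$. Denote its boundary value by $\ell(v)$. The fractional Hopf lemma \cite{GS} gives $\ell(\psi)>0$. Thus
\[
\cG_0v=\cG\Bigl(v-\frac{\ell(v)}{\ell(\psi)}\,\psi\Bigr)
\]
is a bounded operator on continuous radial functions, and $\cG_0v=o(d^s)$ at $\partial D$.

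If $s=a/b$ in lowest terms, take $u_0=\psi^s$ and $u_1=\cG(u_0^{b-1})$. Were this pair $s$-analytic at a boundary point, \eqref{rel} with $k=b-1$ would give $R(\psi^{(b-1)s})=0$, which contradicts \eqref{lead}.

From now on $s$ is irrational. Put
\[
\omega_k=\frac{\Gamma(1+ks)}{\Gamma(1+ks+\alpha)}\,\frac{\sin\pi ks}{\sin\pi(k+1)s},\qquad k\ge0.
\]
Let $\epsilon>0$ be a parameter. To a convergent series $v=\sum v_k(x',t)t^{ks}$ at a boundary point $x_0$ we attach the convergent series $\hat v(\xi)=\sum v_k(0,0)(\xi/\epsilon)^k$. The series attached to $f(x,u)$ is $f(x_0,\hat u)$, and those attached to $\psi$ and $\epsilon\psi^s$ are $0$ and $\xi$. If a solution $u$ is $s$-analytic at $x_0$, then \eqref{rel} and \eqref{lead} give
\begin{equation}\label{hat}
[\hat u]_{k+2}=\epsilon^{-2}\,\omega_k\,[f(x_0,\hat u)]_k,\qquad k\ge0.
\end{equation}
We shall use the standard estimates
\begin{equation}\label{cf}
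\operatorname{dist}(q_ks,\Z)<\frac1{q_{k+1}},\qquad\operatorname{dist}(js,\Z)\ge\frac1{2q_k}\quad(1\le j<q_k).
\end{equation}

For II we follow Cremer's argument \cite{Cr}. Let $Q(y)=\sum_{k\ge2}Q_ky^k$, and define $y=\xi+\cdots$ by $y_{k+2}=\omega_k[Q(y)]_k$. The number $[Q(y)]_k-Q_k$ depends only on $Q_2,\dots,Q_{k-1}$. So we can choose $Q_k\in\{0,1\}$ successively with $|y_{k+2}|\ge|\omega_k|/2$. By \eqref{cf}, $|\omega_{q_k-1}|\ge C^{-1}q_k^{-\alpha}q_{k+1}$ for large $k$, and hence $y$ diverges. For small $\epsilon$, the contraction principle gives a radial solution of
\[
u=\epsilon\psi^s+\epsilon^2\cG_0Q(u),\qquad\|u\|_\infty\le1/2.
\]
It solves \eqref{pb} with $f$ equal to $\epsilon^2Q(u)$ plus a polynomial in $x$. If it were $s$-analytic at a boundary point, then $[\hat u]_1=1$, and \eqref{hat} together with $\omega_0=0$ would give $\hat u=y$. This is impossible.

For I, let $P=\lceil7/\alpha\rceil$, so that $7\le\alpha P<9$, and put
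\[
\Omega_l=\prod_{i=1}^P\omega_{l-2i}=\frac{\Gamma(1+ls-\alpha P)}{\Gamma(1+ls)}\prod_{i=1}^P\frac{\sin\pi(l-2i)s}{\sin\pi(l-2i+1)s}\qquad(l\ge2P),
\]
with $\Omega_l=0$ for $l<2P$. We check the hypotheses of Lemma \ref{div} with $l_0=2P+1$. The quotient of gamma functions is comparable to $l^{-\alpha P}$. None of $2s,4s,\dots,2(P-1)s$ is an integer, so at most one of the $P$ denominators is smaller in modulus than a fixed positive constant. By \eqref{cf},
\[
|\Omega_l|\le Cq_kl^{-7}\qquad\text{for }l<q_k+1.
\]
For $l=q_k+1$, the first denominator is $\sin\pi q_ks$, and as $k\to\infty$ the moduli of the numerators tend to $|\sin\pi(2i-1)s|\ne0$. Hence
\[
|\Omega_{q_k+1}|\ge C^{-1}q_k^{-9}q_{k+1}\qquad\text{for large }k.
\]
Keep only the large $k$ with $q_{k+1}\ge q_k^{20}$. The series \eqref{brj} over these $k$ still diverges, because $\sum q_k^{-1}\log q_k<\infty$, and for them $|\Omega_{q_k+1}|\ge q_{k+1}^{1/2}$. The corresponding numbers $q_k+1$ therefore satisfy the hypotheses of Lemma \ref{div}.

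Let $Q$ be the series given by the lemma. Then $\tilde Q=\xi^{-2P}Q$ is analytic in the unit bidisc. For small $\epsilon$, the equations
\[
u_0=\epsilon\psi^s,\qquad u_1=\epsilon^2\cG_0\tilde Q(u_0,u_P),\qquad u_i=\epsilon^2\cG_0u_{i-1}\quad(2\le i\le P)
\]
have a radial solution, by the contraction principle applied to $u_P$ in the ball $\|u_P\|_\infty\le1/2$. With suitable real constants $\mu_i$, it solves the analytic system
\begin{align*}
(-\Delta)^su_0&=\mu_0,\\
(-\Delta)^su_1&=\epsilon^2\tilde Q(u_0,u_P)+\mu_1(1-|x|^2),\\
(-\Delta)^su_i&=\epsilon^2u_{i-1}+\mu_i(1-|x|^2),\qquad2\le i\le P.
\end{align*}
Suppose that this solution is $s$-analytic at a boundary point. Then $\hat u_0=\xi$, and $[\hat u_i]_0=[\hat u_i]_1=0$ for $i\ge1$, since $u_i=o(d^s)$. By \eqref{hat},
\[
[\hat u_1]_{k+2}=\omega_k[\tilde Q(\xi,\hat u_P)]_k,\qquad[\hat u_i]_{k+2}=\omega_k[\hat u_{i-1}]_k\quad(2\le i\le P).
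\]
Hence the convergent series $y=\hat u_P$ solves \eqref{formal}, contrary to the choice of $Q$.
\end{proof}

\end{document}
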